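# Frequentist Validity of Credible Intervals in High-Dimensional Bayesian Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Large Bayesian vector autoregressive (VAR) models are routinely summarized by credible intervals for coefficients and impulse responses. Posterior consistency is known when the number of series $p$ grows almost as fast as the sample size $n$, but it does not imply that these intervals cover. In this work, we prove a Bernstein–von Mises theorem with an explicit shift, valid for $p=o(n)$ without sparsity. Under the standard matrix normal prior, coverage is correct if $p=o(n^{1/2})$ and can tend to zero if $p\gg n^{1/2}$. No scale mixture of such priors restores efficient inference. We then construct a prior from the eigenvalues of the companion matrix. Its intervals have asymptotically exact coverage and efficient length for coefficients when $p=o(n^{5/6})$, and for impulse responses when $p=o(n^{3/4})$. The exponent $3/4$ cannot be improved by any smooth prior.

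**KEYWORDS:** Bernstein–von Mises theorem; Credible intervals; Impulse responses; Objective prior; Vector autoregressive models

## 1. Introduction

Bayesian VAR models with a hundred or more series are standard in macroeconomics (Bańbura, Giannone, and Reichlin 2010). Ghosh, Khare, and Michailidis (2018), henceforth GKM, studied their posterior consistency in spectral norm. They treated a matrix normal prior with $p=o(n)$ and its scale mixtures with $p=o(n/\log n)$, and assumed no sparsity. In their numerical work, they used 95% credible intervals to decide which coefficients are nonzero. Consistency does not justify this practice, which depends on the behavior of the posterior at the scale $n^{-1/2}$. The later selection theory of Ghosh, Khare, and Michailidis (2021) concerns sparse models and a pseudo-likelihood.

On the frequentist side, the $O(1/n)$ bias of least squares in fixed dimension is classical (Nicholls and Pope 1988; Pope 1990), and Kilian (1998) corrected impulse response intervals for it. Mikusheva and Sølvsten (2024) showed that feedback bias becomes a first-order problem when there are many regressors. They expressed it through off-diagonal traces of the projection matrix, and proposed a corrected estimator for feedback lasting finitely many periods.

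On the Bayesian side, Ghosal (1999) and Gao and Zhou (2016) proved Bernstein–von Mises theorems in growing dimension for independent data. Priors that remove a leading bias go back to Hartigan (1965); see Firth (1993) for penalized likelihood and Arellano and Bonhomme (2009) for panel data. Sakai, Matsuda, and Kubokawa (2024) characterized such priors by an integrability condition in non-iid models of fixed dimension. To the best of our knowledge, no prior has been shown to give valid intervals for an unrestricted VAR with $p\gg\sqrt n$.

In this article, we construct such a prior and determine how far a smooth prior can go for impulse responses. The results are summarized below.

| Prior | Coefficients | Impulse responses |
|---|---|---|
| Matrix normal | valid for $p=o(n^{1/2})$, sharp | valid for $p=o(n^{1/2})$, sharp |
| New prior | valid for $p=o(n^{5/6})$ | valid for $p=o(n^{3/4})$, optimal among smooth priors |

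The number of parameters may thus be almost $n^{5/3}$, far beyond the range of the Laplace expansions used in fixed dimension. We instead write a posterior draw as a function of a tilted Gaussian matrix. As in the work of Koltchinskii (2021) on covariance functionals, concentration then reduces the problem to computing a bias. The new prior is chosen to cancel the bias of order $p/n$. A symmetry of the VAR makes the coefficient bias of order $(p/n)^2$ cancel as well.

Section 2 sets up the model, and Section 3 states the results. Section 4 evaluates the limiting formulas, and Section 5 is a discussion. All proofs are in the appendices.

### 1.1. Notation

The spectral, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. The spectral norm of a pair of matrices is the larger of their two norms, and $O(\cdot)$ for matrices refers to the spectral norm. Gradients are taken with respect to the trace inner product. We write $N(\cdot)$ for the standard normal distribution function and $e_i$ for the $i$th unit vector. The constants $c,C>0$ do not depend on $n$ or $p$.

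## 2. Model Formulation

Consider the stationary $p$-dimensional VAR of fixed order $d$,
$$X^t=\sum_{i=1}^dA_iX^{t-i}+\varepsilon_t,\qquad \varepsilon_t\overset{\text{iid}}\sim\mathcal N_p(0,\Sigma).$$
Put $q=dp$ and $\gamma=p/n$. Let $r_t\in\mathbb R^q$ stack $X^{t-1},\dots,X^{t-d}$, and let $\Phi'=[A_1\ \cdots\ A_d]$. Then $Y=X\Phi+E$, where $Y,X,E$ have rows $(X^t)',r_t',\varepsilon_t'$ for $1\le t\le n$.

The parameter is $\theta=(\Phi,\Sigma)$, and its true value $\theta_0$ may depend on $n$. As in GKM, the posterior $\Pi(\cdot\mid\mathcal Y)$ is formed from the likelihood conditional on $r_1$. We write $\Gamma=\operatorname{cov}_{\theta_0}(r_t)$.

Let $F=F(\Phi)$ be the companion matrix and $J=[I_p\ O\ \cdots\ O]'$, so that $r_{t+1}=Fr_t+J\varepsilon_t$. The impulse response at horizon $h$ is $\Psi_h=J'F^hJ$. We study the functionals
$$\psi(\theta)=u'\Phi v,\qquad u'\Psi_hv,\qquad u'\Psi_h\Sigma v, \tag{1}$$
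where $h$ is fixed and $u,v$ are arbitrary sequences of unit vectors. We call the first a coefficient and the other two impulse responses. Define
$$\xi_n=D\psi(\theta_0)\big[\Gamma^{-1}X'E/n,\ E'E/n-\Sigma_0\big],\qquad \sigma_n^2=n\operatorname{var}(\xi_n).$$
Thus $\xi_n$ is the efficient linear term and $\sigma_n^2$ is the information bound. We consider only functionals with $\liminf\sigma_n>0$. Under the assumptions below this is automatic for coefficients, where $\sigma_n^2=(u'\Gamma^{-1}u)(v'\Sigma_0v)$.

**Definition 1.** A sequence of priors is *calibrated* for $\psi$ if, in probability under $\theta_0$,
$$\sup_t\Big|\Pi\big(\sqrt n\{\psi(\theta)-\psi(\theta_0)-\xi_n\}/\sigma_n\le t\mid\mathcal Y\big)-N(t)\Big|\to0 .$$

### 2.1. Stability and the Szegő Potential

For $k\ge1$, let
$$m_k(\Phi)=\operatorname{tr}F^k,\qquad H_k(\theta)=F^{k-1}J\Sigma .$$
When all eigenvalues $\lambda_i$ of $F$ lie in the open unit disc, define
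$$V_S(\Phi)=-\frac12\sum_{i,j}\log(1-\lambda_i\lambda_j)=\sum_{k\ge1}\frac{m_k^2}{2k},\qquad \nabla V_S=\sum_{k\ge1}m_kF^{k-1}J. \tag{2}$$
We call $V_S$ the Szegő potential, because $e^{2V_S}$ is the constant in the strong Szegő limit theorem for the symbol $|\det(I-e^{i\omega}F)|^{-2}$.

## 3. Bayesian Estimation and Calibration

### 3.1. Assumptions for Asymptotic Normality

Write the prior density as $\pi(\theta)\propto e^{V(\theta)}|\Sigma|^{-(p+1)}$. This defines $V=V_n$ up to a constant. For fixed $\kappa<\infty$ and $\rho<1$, we assume the following.

*Assumption A1.* $\|F(\Phi_0)^k\|\le\kappa\rho^k$ for all $k\ge0$.

*Assumption A2.* The eigenvalues of $\Sigma_0$ lie in $[1/\kappa,\kappa]$.

*Assumption A3.* $p=o(n)$.

*Assumption A4.* The posterior is proper, and $\Pi(\|\theta-\theta_0\|>t\mid\mathcal Y)\to0$ in probability for every $t>0$.

*Assumption A5.* On the ball $\|\theta-\theta_0\|\le1/\kappa$, the map $\nabla V/p$ and its first two derivatives are continuous and bounded by $\kappa$, with the spectral norm on both arguments and values.

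Assumption A1 is a uniform version of stability; GKM allow the stability constants to deteriorate slowly. Under A1 and A2, the eigenvalues of $\Gamma$ are bounded away from $0$ and $\infty$ (GKM, eq. (4)). Assumption A4 is posterior consistency.

We call a prior *smooth* if it satisfies A5. Examples include matrix normal priors with precision of norm $O(p)$, and inverse-Wishart priors with degrees of freedom and scale of order $p$.

**Theorem 1 (Bernstein–von Mises theorem with a shift).** Under A1–A5, for each functional in (1), $\sqrt n\,\xi_n/\sigma_n$ is asymptotically standard normal. Moreover, there are deterministic numbers $\beta_n$ such that, in probability,
$$\sup_t\Big|\Pi\big(\sqrt n\{\psi(\theta)-\psi(\theta_0)-\xi_n-\beta_n\}/\sigma_n\le t\mid\mathcal Y\big)-N(t)\Big|\to0 .$$
They satisfy $\beta_n=D\psi(\theta_0)[b_\Phi,b_\Sigma]+O(\gamma^2+n^{-1})$, where
$$b_\Phi=\frac1n\Gamma^{-1}\{\nabla_\Phi V(\theta_0)-\nabla V_S(\Phi_0)\}\Sigma_0,\qquad b_\Sigma=\frac2n\Sigma_0\nabla_\Sigma V(\theta_0)\Sigma_0. \tag{3}$$

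It follows that the equal-tailed credible interval of level $2N(z)-1$ has length $\{2z\sigma_n+o_P(1)\}/\sqrt n$ and coverage
$$N(z-\sqrt n\beta_n/\sigma_n)-N(-z-\sqrt n\beta_n/\sigma_n)+o(1). \tag{4}$$
Hence calibration, asymptotically nominal coverage, and $\sqrt n\beta_n\to0$ are equivalent. The term involving $\nabla V_S$ in (3) is the part of the Nicholls–Pope bias that grows with $p$.

The next lemma verifies A4 for the priors that we need.

**Lemma 1.** Assume A1–A3, and let
$$\pi(\theta)\propto e^{V_0(\Phi)}|\Sigma|^{-(q+a)/2}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}\Phi'U\Phi)\}, \tag{5}$$
where $a=O(p)$ is an integer, $U\succeq O$, and $\|U\|=O(1)$. Suppose that every rank-one change of $\Phi$ changes $V_0$ by at most $\Lambda_n=o(n)$. Then A4 holds.

### 3.2. Nonhierarchical Matrix Normal Prior

The nonhierarchical prior of GKM is (5) with $V_0=0$ and $a=0$. It satisfies A4 and A5, and $\nabla_\Phi V=O(1)$. Our main example is
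$$d=1,\qquad \Phi_0=\alpha I_p,\qquad\Sigma_0=I_p,\qquad \alpha\in(0,1)\text{ fixed}. \tag{6}$$
Here $\Gamma=I/(1-\alpha^2)$ and $b_\Phi=-\alpha\gamma I+O(1/n)$. Theorem 1 therefore gives the following.

**Corollary 1.** Assume A1–A3. The nonhierarchical prior with $\|U\|=O(1)$ is calibrated for all functionals in (1) if $p=o(\sqrt n)$. In model (6), if $p/\sqrt n\to c\in(0,\infty]$, then the coverage for a diagonal coefficient tends to
$$N(z+\delta)-N(-z+\delta),\qquad \delta=c\alpha/\sqrt{1-\alpha^2}.$$
This limit is below the nominal level, and it is zero when $c=\infty$.

The shift also produces false Granger-causal links. Modify (6) by setting the first diagonal coefficient to zero and giving the first two errors correlation $\varrho\ne0$. By (3), the zero entry $(A_1)_{12}$ is shifted by $-\gamma\alpha^3\varrho/\{1-\varrho^2(1-\alpha^2)\}$ to leading order. If $p\gg\sqrt n$, its credible interval excludes zero with probability tending to one.

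### 3.3. Hierarchical Normal-Mixture Prior

The hierarchical prior of GKM places a mixing distribution on $U$. It includes their Wishart, group lasso, and multivariate $t$ priors, and it need not satisfy A5.

**Theorem 2 (Failure of all scale mixtures).** In model (6), let $\sqrt n\ll p\ll n$. There is $c=c(\alpha)>0$ such that, for every sequence of mixing distributions, with probability tending to one,
$$\frac1p\sum_{i=1}^p\Pi\big(\Phi_{ii}\le\alpha-\alpha\gamma/4\mid\mathcal Y\big)\ge c .$$
The same holds when $U$ is any function of the data.

Since $\gamma\gg n^{-1/2}$, the marginal posteriors do not all contract at the rate $n^{-1/2}$. At any level above $1-c$, a fixed fraction of the intervals either miss the truth or exceed the efficient length by a diverging factor.

### 3.4. The Szegő Prior

Formula (3) suggests taking $V=V_S$. Since $V_S$ is singular at the boundary of the stable region, we first extend it to all $\Phi$.

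Let $\log_ns$ denote $\log s$ clipped to $[-\log n,\log n]$, and let $s_j(\cdot)$ denote singular values. Put $L_n=\lceil\log^2n\rceil$ and
$$\tilde m_k(\Phi)=-\frac k\pi\int_0^{2\pi}\cos(k\omega)\sum_{j=1}^q\log_ns_j(I-e^{i\omega}F)\,d\omega,\qquad \tilde V_n=\sum_{k\le L_n}\frac{\tilde m_k^2}{2k}.$$
For stable $F$, we have $\log|\det(I-e^{i\omega}F)|=-\sum_km_k\cos(k\omega)/k$. Hence $\tilde m_k=m_k$ whenever $F$ is stable and the clipping is inactive. The *Szegő prior* is
$$\pi_S(\theta)\propto e^{\tilde V_n(\Phi)}\,|\Sigma|^{-(p+1)}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}\Phi'U\Phi)\}, \tag{7}$$
where $U\succeq O$ is bounded and may be zero. It does not depend on the data, on $\psi$, or on $\kappa$ and $\rho$. We now state the main result.

**Theorem 3 (Calibration of the Szegő prior).** Assume A1, A2, and $p=o(n^{5/6})$. Then (7) satisfies A4 and A5, and
$$\beta_n=O(\gamma^3+n^{-1})\ \text{ for coefficients},\qquad \beta_n=O(\gamma^2+n^{-1})\ \text{ for impulse responses}.$$
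Consequently, (7) is calibrated for every coefficient. If $p=o(n^{3/4})$, it is also calibrated for every impulse response.

### 3.5. Limits of Smooth Priors

The Szegő factor is necessary, and its range for impulse responses cannot be enlarged.

**Theorem 4 (Necessity and optimality).**

(a) Assume A1–A5 and $p\gg\sqrt n$. If the prior is calibrated for all coefficients, then $\|\nabla_\Phi\log\pi(\theta_0)-\nabla V_S(\Phi_0)\|=o(p)$.

(b) Let $d=1$, $p=o(n)$, and $\liminf p/n^{3/4}>0$. Let $\Theta_n$ be a spectral norm ball around the parameter (6), of fixed radius smaller than $1-\alpha$. Suppose that a sequence of priors satisfies A4 and A5 along every sequence $\theta_0\in\Theta_n$. Then there are a sequence $\theta_0\in\Theta_n$, unit vectors $u,v$, and $h\in\{1,2\}$ for which the coverage for $u'\Psi_hv$ does not tend to the nominal level.

The obstruction in (b) is explicit. In model (6), any smooth prior that centers the one-step responses throughout $\Theta_n$ shifts the two-step own responses, on average, by $\{2\alpha^2+o(1)\}\gamma^2$.

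## 4. Performance Evaluation

Table 1 evaluates (4) for a two-step own response in model (6), with $\alpha=1/2$ and nominal level 95%. It uses the leading shifts $-2\alpha^2\gamma$ for the matrix normal prior and $2\alpha^2\gamma^2$ for the Szegő prior. The pairs $(p,n)$ are the largest samples in the three simulation designs of GKM. The entries are values of the asymptotic formula and are not simulation results.

**Table 1.** Coverage predicted by the leading shift.

| $(p,n)$ | $(10,120)$ | $(100,1200)$ | $(500,6000)$ |
|---|---|---|---|
| Matrix normal prior | 0.92 | 0.62 | 0.04 |
| Szegő prior | 0.95 | 0.95 | 0.94 |

## 5. Discussion

In a large VAR, posterior consistency and valid uncertainty quantification separate at $p\asymp\sqrt n$. A single spectral factor in the prior restores validity well beyond that point, and for impulse responses it reaches the limit of all smooth priors.

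We have not determined whether the exponent $5/6$ for coefficients is optimal. Theorem 4 does not cover nonsmooth priors or corrections applied after sampling. Unit roots, growing lag order, and non-Gaussian errors also remain open.

## Appendix A: Preliminary Results

Throughout, $n$ is large, and $F_0,m_k^0,H_k^0$ denote values at $\theta_0$. Put $\rho_1=(1+\rho)/2$, and write $O_k(t)$ for a quantity bounded by $Ck^C\rho_1^kt$.

### A.1. Sample Covariances

Let $Z$ have rows $z_t'=(r_t'\Gamma^{-1/2},\varepsilon_t'\Sigma_0^{-1/2})$. Matrices of order $q+p$ are partitioned into blocks 1 and 2, of sizes $q$ and $p$. Define
$$\delta(a,b)=\frac1n\sum_{t=1}^n(a_tb_t'-\mathbb Ea_tb_t').$$
We repeatedly use
$$\mathbb Er_{t+k}r_t'=F_0^k\Gamma\ \ (k\ge0),\qquad \mathbb Er_{t+k}\varepsilon_t'=H_k^0\ \ (k\ge1),\qquad \mathbb Er_{t+k}\varepsilon_t'=O\ \ (k\le0).$$

**Lemma A.1.** Consider sequences obtained from $z_{t+j}$, $0\le j\le k$, by multiplication with matrices of bounded norm and dimension $O(p)$. Let $\delta_1,\delta_2,\delta_3$ be centered sample covariances of such sequences, and let $M,\tilde M$ be deterministic with norm at most one. Then:

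(a) $\mathbb P(\|\delta_1\|>t)\le2\exp\{Cp-cn\min(t,t^2)\}$. In particular, every $L^m$ norm of $\|\delta_1\|$ is $O(\sqrt\gamma)$.

(b) $\mathbb E\,\delta(a,b)M\delta(c,e)=n^{-1}\sum_{s\in\mathbb Z}\mathbb E[a_0e_s']\,\mathbb E[b_0'Mc_s]+O((1+k)/n)$.

(c) $\mathbb E\,\delta_1M\delta_2\tilde M\delta_3=O(\gamma^2)$.

The same statements hold for iid standard normal vectors in place of $z_t$.

*Proof.* All cross-covariances decay geometrically away from some lag of size at most $k$. For unit vectors $u,v$, the variable $u'\delta_1v$ is therefore a centered Gaussian quadratic form with spectral norm $O(1/n)$ and Frobenius norm $O(n^{-1/2})$. The Hanson–Wright inequality (Rudelson and Vershynin 2013) and a $1/4$-net give (a).

By Wick's formula, the term with times $(t,s)$ in (b) is $n^{-2}$ times
$$\mathbb E[a_te_s']\,\mathbb E[b_t'Mc_s]+\mathbb E[a_tc_s']\,M'\,\mathbb E[b_te_s'].$$
The second summand adds up to $O(n)$. In the first, lag $s$ occurs $(n-|s|)_+$ times, and replacing this count by $n$ costs $O((1+k)p)$.

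In (c), centering removes all pairings within a factor. The remaining pairings join the three time indices in a triangle, so the sum over times contributes $O(n)$. Every closed loop of matrix indices passes through $M$ or $\tilde M$. There are thus at most two traces, each costing $O(p)$, and the total is $O(np^2/n^3)$. ∎

### A.2. A Gaussian Representation and the Proof of Lemma 1

Put $\nu=n-q+p+1$. For a pair $x=(y,w)$ of symmetric matrices of order $q+p$, let $T=I+y$ and $T_*=T_{22}-T_{21}T_{11}^{-1}T_{12}$. Define $\theta(x)=(\Phi,\Sigma)$ by
$$\begin{aligned}\hat\Phi&=\Phi_0+\Gamma^{-1/2}T_{11}^{-1}T_{12}\Sigma_0^{1/2},\qquad \hat\Gamma=\Gamma^{1/2}T_{11}\Gamma^{1/2},\\ \Phi&=\hat\Phi+\Gamma^{-1/2}T_{11}^{-1/2}w_{12}(I+w_{22})^{-1}T_*^{1/2}\Sigma_0^{1/2},\\ \Sigma&=(n/\nu)\,\Sigma_0^{1/2}T_*^{1/2}(I+w_{22})^{-1}T_*^{1/2}\Sigma_0^{1/2}.\end{aligned} \tag{8}$$

Take $y=Z'Z/n-I$ and $w=g'g/\nu-I$, where $g=[g_1\ g_2]$ is a $\nu\times(q+p)$ matrix. Then $\hat\Phi$ is the least squares estimator and $n\hat\Gamma=X'X$. If $g$ is standard Gaussian, then $\Sigma$ is inverse-Wishart with $\nu$ degrees of freedom and scale $(Y-X\hat\Phi)'(Y-X\hat\Phi)$. Given $g_2$, the matrix $\Phi$ is $\mathcal{MN}(\hat\Phi,(X'X)^{-1},\Sigma)$. This is the posterior for $V=0$.

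The posterior for general $V$ is therefore obtained by giving $g$ a density proportional to $\exp\{-\|g\|_F^2/2+V(\theta)\}$.

**Lemma A.2.** Let $g$ have density proportional to $\exp\{-\|g\|_F^2/2+W(g)\}$. Suppose that $\Lambda\le n$ and that, for every unit vector $v$, $|W(g+hv')-W(g)|\le\Lambda(1+\|h\|/\sqrt\nu)$ almost everywhere. Then
$$\mathbb P(\|g'g/\nu-I\|>t)\le2\exp\{C(p+\Lambda)-cn\min(t,t^2)\}.$$

*Proof.* Fix $v$ and condition on $g(I-vv')$. By Jensen's inequality applied to the normalizing constant, the density of $\zeta=gv$ relative to $\mathcal N_\nu(0,I)$ is at most $\exp\{\Lambda(2+\|\zeta\|/\sqrt\nu)\}$. By Gaussian concentration, this bound has $L^2$ norm at most $e^{C\Lambda}$. Now apply the Cauchy–Schwarz inequality, the chi-square tail bound, and a $1/4$-net in $v$. ∎

*Proof of Lemma 1.* For (5) with $V_0=0$, conjugacy gives the representation (8) with $\nu=n+a-p-1$. The matrices $X'X$, $X'E$, and $E'E$ are increased by $U$, $-U\Phi_0$, and $\Phi_0'U\Phi_0$, respectively. This changes $T$ by $O(1/n)$.

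The rank condition makes $V_0$ bounded for each $n$, so tilting by it preserves propriety. A rank-one change of $g$ changes $g'g$ by rank at most two, and hence changes $\Phi$ by rank at most four. Lemma A.2 with $\Lambda=4\Lambda_n$ gives $\|w\|\to0$ in posterior probability. Lemma A.1(a) gives $\|y\|\to0$, and (8) gives $\|\theta-\theta_0\|\to0$. ∎

### A.3. Localization

Fix a small $\epsilon>0$. A *series* is a sum of words $M_0x_1M_1\cdots x_jM_j$, with $x_i\in\{y,w\}$ and deterministic matrices $M_i$ of dimension $O(p)$. Its *size* is the sum over words of $\epsilon^j\prod_i\|M_i\|$. Size is submultiplicative. We write $f_j$ for the part of a series $f$ of degree $j$.

By the binomial series, $\theta(x)-\theta_0$ and $\hat\Gamma^{-1}-\Gamma^{-1}$ have size at most $C(\epsilon+\gamma)$. If $F-F_0$ has size $s$, then expanding the power shows that $F^k$ has size at most $\kappa(\rho+\kappa s)^k$. We choose $\epsilon$ so that this is at most $\kappa\rho_1^k$ and so that $\theta(x)$ stays in the ball of A5.

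On $\|x\|\le\epsilon/2$, termwise differentiation shows that every series of bounded size satisfies
$$\|D^jf[h_1,\dots,h_j]\|_\bullet\le C\|h_1\|_\bullet\|h_2\|\cdots\|h_j\|,\qquad 1\le j\le3. \tag{9}$$
Here $\|\cdot\|_\bullet$ is any of our three norms.

Choose $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le\epsilon/2$ and $\chi(s)=s$ for $|s|\le\epsilon/4$. From now on, set
$$y=\chi(Z'Z/n-I),\qquad w=\chi(g'g/\nu-I),\qquad W(Z,g)=V(\theta(y,w)).$$
The maps $Z\mapsto y$ and $g\mapsto w$ satisfy (9) with an extra factor $n^{-j/2}$. Indeed, $w$ is a block of the function $s\mapsto\chi(s^2-1)$ applied to the symmetric dilation of $g/\sqrt\nu$. Fourier inversion and Duhamel's formula for the matrix exponential give the bound, and the same argument applies to $y$.

Let $\mathbb E$ refer to the joint law in which the data follow $\theta_0$ and $g$ has conditional density proportional to $\exp\{-\|g\|_F^2/2+W\}$. Define
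$$\mathcal G=\{\|Z'Z/n-I\|<\epsilon/4,\ \|g'g/\nu-I\|<\epsilon/4\},\qquad G(x)=\nabla_wV(\theta(x)).$$
By A5 and (9), $G/p$ and its first two derivatives are bounded in spectral norm. Moreover,
$$\|\nabla_gW\|\le Cp/\sqrt n,\qquad \nabla_gW=(2/\nu)\,g\,G(x)\ \text{ on }\mathcal G. \tag{10}$$

**Lemma A.3.** Assume A1–A5.

(a) $\mathbb P(\mathcal G^c)\le e^{-cn}$, and all $L^m$ norms of $\|x\|$ and $\|g'g/\nu-I\|$ are $O(\sqrt\gamma)$.

(b) The total variation distance between the posterior and the conditional law of $\theta(x)$ given the data tends to zero in probability.

(c) $\operatorname{var}f(Z,g)\le C\,\mathbb E\|\nabla f\|_F^2$ for smooth real $f$. In particular, $\operatorname{var}f(x)\le(C/n)\,\mathbb E\|\nabla_xf\|_F^2$.

*Proof.* Part (a) follows from Lemma A.1(a), (10), and Lemma A.2 with $\Lambda=Cp$.

For (b), the exact and the localized conditional densities of $g$ are proportional on $\mathcal G$, and they produce the same $\theta$ there. It remains to show that the exact law gives $\mathcal G$ probability tending to one. By A4 and (8), the $12$ and $22$ blocks of $g'g/\nu-I$ tend to zero. Under the Gaussian law, the Schur complement of $g_2'g_2$ in $g'g$ is Wishart with $\nu-p$ degrees of freedom, and it is independent of $(g_2,g_2'g_1)$. Its law is thus unaffected by the tilt, and the $11$ block tends to zero as well.

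For (c), the chain rule gives $|D^2W[h,\tilde h]|\le C\gamma\|h\|_1\|\tilde h\|$, jointly in $(Z,g)$. The Hessian therefore has norm $O(\gamma)$ as an operator for the spectral norm. It is self-adjoint, and all its eigenvalues are $O(\gamma)$, so the same bound holds for the Frobenius norm.

A density $e^{-H}$ with $D^2H\succeq I/2$ satisfies $\operatorname{var}f\le2\mathbb E\|\nabla f\|_F^2$ (Brascamp and Lieb 1976). This applies to $g$ given $Z$. Next,
$$D_Z\mathbb E(f\mid Z)[h]=\mathbb E(D_Zf[h]\mid Z)+\operatorname{cov}(f,D_ZW[h]\mid Z).$$
By the conditional inequality, the covariance is at most $C\gamma\|h\|_F\,\mathbb E(\|\nabla_gf\|_F^2\mid Z)^{1/2}$. Since $Z$ is Gaussian with bounded covariance operator, the Gaussian Poincaré inequality and the law of total variance finish the proof. ∎

All integrands below, and their derivatives, have moments bounded by powers of $n$. Identities valid on $\mathcal G$ may therefore be used inside expectations at an exponentially small cost, which we omit.

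### A.4. Expectations of Series

Let $\mathbb E^\circ$ denote expectation when $g$ is standard Gaussian and independent of the data. Call a series *small* if it has bounded size and constant term $O(\gamma)$.

**Lemma A.4.** For every series $f$ of bounded size,
$$\mathbb Ef=f_0+\mathbb E^\circ f_2+(2/\nu)D_wf(0)[G(0)]+O(\gamma^2). \tag{11}$$
If $f$ and $\tilde f$ are small, then $\mathbb Ef\tilde f=\mathbb E^\circ f_1\tilde f_1+O(\gamma^2)$. A product of three small series and a series of bounded size has expectation $O(\gamma^2)$.

*Proof.* Under $\mathbb E^\circ$, the linear part of $f$ has mean zero. The cubic part has mean $O(\gamma^2)$, by Lemma A.1(c) and independence. The higher parts are $O(\|x\|^4)$. Hence $\mathbb E^\circ f=f_0+\mathbb E^\circ f_2+O(\gamma^2)$.

Let $\tilde g$ be an independent standard Gaussian matrix, and put $g_\omega=g\cos\omega+\tilde g\sin\omega$. Differentiate $\mathbb Ef(Z,g_\omega)$ in $\omega$, and integrate by parts in $g$ and $\tilde g$. The Laplacian terms cancel, leaving
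$$\mathbb Ef-\mathbb E^\circ f=\int_0^{\pi/2}\sin\omega\ \mathbb E\,D_gf(Z,g_\omega)[\nabla_gW(Z,g)]\,d\omega .$$
By (10), this is $O(\gamma)$. In particular, $\mathbb Ew=O(\gamma)$.

Let $x_\omega$ correspond to $(Z,g_\omega)$, and put $N_\omega=g_\omega'g/\nu$. Outside an event of exponentially small probability, the expression under the expectation equals
$$(2/\nu)D_wf(x_\omega)[N_\omega G(x)+G(x)N_\omega'].$$
As a function of $(x,x_\omega,N_\omega)$, this has first and second derivatives of order $\gamma(1+\|N_\omega\|)$. The deviation of $(x,x_\omega,N_\omega)$ from $(0,0,I\cos\omega)$ has mean $O(\gamma)$ and $L^4$ norm $O(\sqrt\gamma)$. Here we use that, given $g$, the matrix $\tilde g'g/\nu$ is centered Gaussian with norm of order $\sqrt p\,\|g\|/\nu$.

By Taylor's theorem, the expectation is $(4/\nu)\cos\omega\,D_wf(0)[G(0)]+O(\gamma^2)$. Integration over $\omega$ gives (11). The last two claims follow by applying (11) to the products. ∎

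## Appendix B: Proof of Theorem 1

Set $\beta_n=\mathbb E\psi(\theta(x))-\psi(\theta_0)$.

**Step 1: the mean of $\theta$.** We omit terms of degree three or more, and products of one $y$ and one $w$, which have $\mathbb E^\circ$-mean zero. Then (8) reads
$$\begin{aligned}\Gamma^{1/2}(\Phi-\Phi_0)\Sigma_0^{-1/2}&=y_{12}+w_{12}-y_{11}y_{12}-w_{12}w_{22}+\cdots,\\ (\nu/n)\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}&=I+y_{22}-w_{22}-y_{21}y_{12}+w_{22}^2+\cdots.\end{aligned}$$
Up to $O(1/n)$, Lemma A.1(b) gives
$$\mathbb E^\circ y_{11}y_{12}=\frac1n\sum_km_k^0\Gamma^{-1/2}H_k^0\Sigma_0^{-1/2},\qquad \mathbb E^\circ w_{12}w_{22}=O,$$
$$\mathbb E^\circ y_{21}y_{12}=\frac qnI,\qquad \mathbb E^\circ w_{22}^2=\frac p\nu I.$$
Up to $O(p\gamma)$, we also have
$$G_{12}(0)=\tfrac12\Gamma^{-1/2}\nabla_\Phi V(\theta_0)\Sigma_0^{1/2},\qquad G_{22}(0)=-\Sigma_0^{1/2}\nabla_\Sigma V(\theta_0)\Sigma_0^{1/2}.$$
Since $(n/\nu)(1-q/n+p/\nu)=1+O(\gamma^2+n^{-1})$, equations (2) and (11) yield
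$$\mathbb E\theta-\theta_0=(b_\Phi,b_\Sigma)+O(\gamma^2+n^{-1}). \tag{12}$$
The same calculation gives
$$\mathbb E\hat\Phi-\Phi_0=-n^{-1}\Gamma^{-1}\nabla V_S(\Phi_0)\Sigma_0+O(\gamma^2+n^{-1}). \tag{13}$$

**Step 2: impulse responses.** Let $P(\theta)$ be $F^k$ or $H_k(\theta)$. Expand it to second order in $\theta-\theta_0$ by iterating
$$F^k-F_0^k=\sum_{i<k}F_0^i(F-F_0)F^{k-1-i}.$$
The remainder consists of $O(k^3)$ products, each containing three small series. Its mean is $O_k(\gamma^2)$ by Lemma A.4.

Since $F-F_0=J(\Phi-\Phi_0)'$, each quadratic term has the form $(\Phi-\Phi_0)'M(\Phi-\Phi_0)'$ or $(\Phi-\Phi_0)'M(\Sigma-\Sigma_0)$, up to deterministic outer factors. By Lemma A.4, their means reduce to those of
$$\delta(\varepsilon,r)M\delta(\varepsilon,r),\qquad\delta(\varepsilon,r)M\delta(\varepsilon,\varepsilon),$$
and of their iid analogues built from $w$.

The leading sum in Lemma A.1(b) vanishes in each case. Indeed, $\mathbb E[r_0'M\varepsilon_s]\ne0$ requires $s\le-1$, and for such $s$ both $\mathbb E\varepsilon_0r_s'$ and $\mathbb E\varepsilon_0\varepsilon_s'$ are zero. In the iid case the scalar factor is always zero. Thus
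$$\mathbb EP(\theta)=P(\theta_0)+DP(\theta_0)[b_\Phi,b_\Sigma]+O_k(\gamma^2+n^{-1}). \tag{14}$$
Together, (12) and (14) give the formula for $\beta_n$.

**Step 3: linearization.** Write $\xi_n=\operatorname{tr}\{B(Z'Z/n-I)\}$, where $B$ is symmetric, $B_{11}=O$, and $\|B\|_1\le C$. The variables $z_t'Bz_t-\operatorname{tr}B$ are martingale differences, so $\sigma_n^2=2\|B\|_F^2$. Moreover, $\sqrt n\,\xi_n$ is a centered Gaussian quadratic form with eigenvalues $O(n^{-1/2})$. Lyapunov's theorem gives its asymptotic normality.

Let $\tilde B$ be $B$ with the sign of $B_{22}$ reversed. By (8) and (9), the function
$$\psi(\theta(x))-\operatorname{tr}(By)-\operatorname{tr}(\tilde Bw)$$
has $x$-gradient of trace norm $O(\|x\|+\gamma)$. By Lemma A.3(c), its variance is $O(\gamma/n)=o(1/n)$. With $S_n=\sqrt\nu\operatorname{tr}\{\tilde B(g'g/\nu-I)\}$, we obtain
$$\sqrt n\{\psi(\theta)-\psi(\theta_0)-\xi_n-\beta_n\}=\sqrt{n/\nu}\,(S_n-\mathbb ES_n)+o_P(1).$$

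**Step 4: posterior normality.** Integration by parts against the vector field $\phi(S_n)g\tilde B/\sqrt\nu$ gives
$$\mathbb E[S_n\phi(S_n)\mid Z]=\mathbb E[\tau\phi'(S_n)+\zeta\phi(S_n)\mid Z],$$
where
$$\tau=2\operatorname{tr}(\tilde B^2g'g/\nu),\qquad \zeta=\operatorname{tr}\{(\nabla_gW)'g\tilde B\}/\sqrt\nu.$$
We have $\mathbb E|\tau-\sigma_n^2|=O(\sqrt\gamma)$. On $\mathcal G$,
$$\zeta=2\nu^{-1/2}\operatorname{tr}\{G(x)(I+w)\tilde B\}.$$
The $x$-gradient of this expression has trace norm $O(p/\sqrt n)$, so $\operatorname{var}\zeta=O(\gamma^2)$. Taking $\phi=1$ shows that $\mathbb E\zeta=\mathbb ES_n$. Therefore
$$\sup_{|\phi|,|\phi'|\le1}\big|\mathbb E[(S_n-\mathbb ES_n)\phi(S_n)-\sigma_n^2\phi'(S_n)\mid Z]\big|\to0\quad\text{in }L^1.$$
By Stein's method (Chen, Goldstein, and Shao 2011, chap. 2), this supremum bounds, up to a constant, the conditional Kolmogorov distance from $S_n-\mathbb ES_n$ to $\mathcal N(0,\sigma_n^2)$. Lemma A.3(b) transfers the conclusion to the posterior. ∎

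## Appendix C: Proof of Theorem 2

By (13) and Lemma A.3(c), applied with $V=0$, each $\hat\Phi_{ii}$ equals $\alpha-\alpha\gamma+o_P(\gamma)$, uniformly in $i$. Hence $\hat\Phi_{ii}\le\alpha-\alpha\gamma/2$ for all but $o_P(p)$ indices.

Put $Q=(1-\alpha^2)X'X/n$. With probability tending to one,
$$\|Q-I\|+\|\hat\Phi-\alpha I\|\le C\sqrt\gamma,\qquad \|Y'Y\|\le Cn.$$
We work on this event and fix an arbitrary $U$.

The conditional posterior mean is $\hat\Phi-Q^{-1/2}RQ^{1/2}\hat\Phi$ for some $O\preceq R\preceq I$. Put $a_i=Q^{-1/2}e_i$, and write $Q^{1/2}\hat\Phi e_i=\alpha a_i+f_i$. The matrix with columns $f_i$ has norm $O(\sqrt\gamma)$. Shrinkage lowers the $i$th diagonal entry by
$$d_i=\alpha a_i'Ra_i+a_i'Rf_i\ \ge\ \frac\alpha2a_i'Ra_i-\frac1{2\alpha}f_i'Rf_i .$$

Let $t=\operatorname{tr}R/p$. The average of $f_i'Rf_i$ is at most $C\gamma t$. The numbers $a_i'Ra_i$ lie in $[0,2]$ and have average at least $t/2$. Choose a sufficiently small $t_0=t_0(\alpha)>0$.

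- If $t\le t_0$, Markov's inequality gives $d_i\ge-\alpha\gamma/8$ for at least half of the indices.
- If $t>t_0$, at least a fraction $t_0/8$ of the indices satisfy $a_i'Ra_i\ge t_0/4$. For these, $d_i\ge\alpha t_0/8-C\gamma\ge0$.

In both cases, a fixed fraction of the conditional means are at most $\alpha-3\alpha\gamma/8$.

Given $U$, the matrix $\Sigma$ is inverse-Wishart with $n-p-1$ degrees of freedom and scale at most $Y'Y$, and $\Phi$ is conditionally matrix normal (GKM, Lemma 3). Thus
$$\operatorname{var}(\Phi_{ii}\mid U,\mathcal Y)\le\frac{\|(X'X)^{-1}\|\,\|Y'Y\|}{n-2p-2}=O(1/n)=o(\gamma^2).$$
Chebyshev's inequality proves the bound conditionally on $U$, uniformly in $U$. Integrating over the posterior of $U$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

**Step 1: the assumptions.** A rank-one change of $\Phi$ changes $I-e^{i\omega}F$ by rank one. By interlacing, $\sum_j\log_ns_j$ changes by at most $2\log n$. Thus $\tilde m_k$ changes by at most $4k\log n$, while $|\tilde m_k|\le2kq\log n$. It follows that $\tilde V_n$ changes by $O(p\log^6n)=o(n)$. Lemma 1, with $a=2p+2-q$, gives A4.

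On a fixed ball around $\Phi_0$, we have $\|F^k\|\le\kappa\rho_1^k$. The clipping is then inactive, and
$$\nabla\tilde V_n=\sum_{k\le L_n}m_kF^{k-1}J.$$
Termwise differentiation gives A5, with a larger $\kappa$. The terms with $k>L_n$ in (2) are smaller than any power of $1/n$, and the factor containing $U$ contributes $O(1)$ to $\nabla V$. Hence $b_\Phi,b_\Sigma=O(1/n)$, which proves the claim for impulse responses. By (14),
$$\mathbb EH_k(\theta)=H_k^0+O_k(\gamma^2+n^{-1}),\qquad \mathbb Em_k(\Phi)=m_k^0+O_k(p\gamma^2+\gamma). \tag{15}$$
It remains to show that $\mathbb E\Phi-\Phi_0=O(\gamma^3+n^{-1})$.

**Step 2: two integration by parts identities.** These identities hold for any prior satisfying A5. On $\mathcal G$, we have $\Phi-\hat\Phi=Rg_1'Q$, where
$$R=n^{-1/2}\Gamma^{-1/2}T_{11}^{-1/2},\qquad Q=\sqrt n\,\nu^{-1}g_2(I+w_{22})^{-1}T_*^{1/2}\Sigma_0^{1/2}.$$
On this event, $R$ and $Q$ do not depend on $g_1$, and
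$$RR'=\hat\Gamma^{-1}/n,\qquad Q'Q=\Sigma,\qquad \nabla_{g_1}W=Q(\nabla_\Phi V)'R.$$
Integrating by parts in $g_1$ gives
$$\mathbb E(\Phi-\hat\Phi)=\mathbb Ef,\qquad f=n^{-1}\hat\Gamma^{-1}\nabla_\Phi V(\theta)\Sigma. \tag{16}$$

Next, put
$$M=n\hat\Gamma,\qquad \hat\Gamma_k=\frac1n\sum_{t\le n-k}r_{t+k}r_t',\qquad \ell_k=\operatorname{tr}(\hat\Gamma^{-1}\hat\Gamma_k).$$
The $\ell_k$ are the off-diagonal projection traces that appear in Mikusheva and Sølvsten (2024).

Let $\partial_{t,v}$ be the derivative as $\varepsilon_t$ moves in the direction $\Sigma_0v$. Then $\partial_{t,v}r_{t+k}=H_k^0v$ for $k\ge1$, and earlier regressors do not move. On $\mathcal G$,
$$\sum_t\partial_{t,v}(M^{-1}r_t)=-\sum_k\{\ell_kM^{-1}+nM^{-1}\hat\Gamma_kM^{-1}\}H_k^0v. \tag{17}$$
Since $(\hat\Phi-\Phi_0)v=\sum_tM^{-1}r_t\,\varepsilon_t'v$, Gaussian integration by parts yields
$$\mathbb E\hat\Phi-\Phi_0=-\frac1n\sum_k\mathbb E[\ell_k\hat\Gamma^{-1}]H_k^0+O(1/n). \tag{18}$$

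The gradient of $\ell_k$ has Frobenius norm at most $C\sqrt\gamma(1+\|Z\|^2/n)$, and that of $m_k(\Phi)$ is $O_k(\sqrt\gamma)$. By Lemma A.3(c), both variables have variance $O(\gamma)$. They can therefore be replaced by their means in (16) and (18) at a cost $O(1/n)$. Adding the two identities and using (15), we get
$$\mathbb E\Phi-\Phi_0=\frac1n\sum_k\big\{m_k^0B_k-(\mathbb E\ell_k-m_k^0)\,\mathbb E[\hat\Gamma^{-1}]H_k^0\big\}+O(\gamma^3+n^{-1}), \tag{19}$$
where $B_k=\mathbb E[\hat\Gamma^{-1}(H_k(\theta)-H_k^0)]$.

**Step 3: a symmetric kernel.** Define
$$c_{ij}=\operatorname{tr}\{\Gamma^{-1}F_0^iJ\Sigma_0J'(F_0')^j\},\qquad K_{kl}=\sum_{j=1}^{\min(k,l)}c_{k-j,\,l-j}.$$
Both arrays are symmetric. Also $|c_{ij}|\le Cp\rho^{i+j}$, so $|K_{kl}|\le Cp$.

Write $D=\delta(r,r)$ and $D_j=\delta(\varepsilon_{\cdot+j},r)$. Lemma A.1(b) gives, up to $O((1+j)\rho^i/n)$,
$$\begin{aligned}\mathbb E[D\Gamma^{-1}F_0^iJD_j]&=\frac1n\sum_{l\ge1}c_{i,l-1}F_0^{l+j}\Gamma,\\ \mathbb E[D\Gamma^{-1}F_0^iJ\delta(\varepsilon,\varepsilon)]&=\frac1n\sum_{l\ge1}c_{i,l-1}H_l^0,\end{aligned} \tag{20}$$
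where $j=0$ in the error bound for the second line.

We first compute $B_k$. By (15) and Lemma A.4, up to $O_k(\gamma^2+n^{-1})$, it is the mean of $-\Gamma^{-1}D\Gamma^{-1}$ times the part of $H_k(\theta)$ that is linear in $y$. Apart from the factor $n/\nu=1+O(\gamma)$, that part is
$$\sum_{i=0}^{k-2}F_0^iJD_0\Gamma^{-1}H_{k-1-i}^0+F_0^{k-1}J\delta(\varepsilon,\varepsilon).$$
By (20), the resulting mean is
$$-\frac1n\Gamma^{-1}\sum_{i=0}^{k-1}\sum_{l\ge1}c_{i,l-1}H_{l+k-1-i}^0.$$
Collecting terms gives
$$B_k=-\frac1n\Gamma^{-1}\sum_{l\ge1}K_{kl}H_l^0+O_k(\gamma^2+n^{-1}). \tag{21}$$

We next compute $\mathbb E\ell_k$. Extending the sum in $\hat\Gamma_k$ to $t\le n$ changes $\ell_k$ by $O(k\gamma)$ in $L^1$. Since $r_{t+k}=F_0^kr_t+\sum_{i<k}F_0^iJ\varepsilon_{t+k-1-i}$,
$$\mathbb E\ell_k-m_k^0=\sum_{i=0}^{k-1}\mathbb E\operatorname{tr}(\hat\Gamma^{-1}F_0^iJD_{k-1-i})+O(k\gamma).$$
Expand $\hat\Gamma^{-1}$ to second order in $D$, with remainder $O(\|D\|^3)$. Using $\mathbb ED_j=O$, (20), and Lemma A.1(a) and (c), we obtain
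$$\mathbb E\operatorname{tr}(\hat\Gamma^{-1}F_0^iJD_j)=-\frac1n\sum_{l\ge1}c_{i,l-1}m_{l+j}^0+O\big((1+j)\rho^i(p\gamma^2+\gamma)\big). \tag{22}$$
Collecting terms in the same way gives
$$\mathbb E\ell_k-m_k^0=-\frac1n\sum_{l\ge1}K_{kl}m_l^0+O\big(k(p\gamma^2+\gamma)\big). \tag{23}$$

**Step 4: cancellation.** The quantity in (23) is $O(kp\gamma)$, and $\mathbb E\hat\Gamma^{-1}=\Gamma^{-1}+O(\gamma)$. Substituting (21) and (23) into (19) gives
$$\mathbb E\Phi-\Phi_0=\frac1{n^2}\Gamma^{-1}\sum_{k,l\ge1}K_{kl}\big(m_l^0H_k^0-m_k^0H_l^0\big)+O(\gamma^3+n^{-1}).$$
The double sum converges absolutely, and it vanishes because $K_{kl}=K_{lk}$.

Finally, $\sqrt n\gamma^3\to0$ if $p=o(n^{5/6})$, and $\sqrt n\gamma^2\to0$ if $p=o(n^{3/4})$. Theorem 1 now gives calibration. ∎

## Appendix E: Proof of Theorem 4

**Part (a).** Choose $u,v$ to be leading singular vectors of $b_\Phi$. Calibration and Theorem 1 give $\|b_\Phi\|=o(n^{-1/2})+O(\gamma^2)=o(\gamma)$. By (3), this is the claim.

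**Part (b).** Suppose that coverage is asymptotically nominal in all the stated cases. Put
$$e(\theta)=\{\nabla_\Phi V(\theta)-\nabla V_S(\Phi)\}/p.$$
By part (a), $e\to0$ uniformly on $\Theta_n$. Its second derivative is bounded near the center of $\Theta_n$, so a difference quotient shows that its first derivative at the center also tends to zero.

From now on, $\theta_0$ is the center (6). Put
$$s=1-\alpha^2,\qquad \Delta=\Phi-\Phi_0,\qquad \hat\Delta=\hat\Phi-\Phi_0,\qquad \eta=\Phi-\hat\Phi.$$
Then $\Gamma=I/s$, $m_k^0=p\alpha^k$, and $H_k^0=\alpha^{k-1}I$. By (12) and (13), $\mathbb E\Delta=o(\gamma)$ and $\mathbb E\hat\Delta=-\alpha\gamma I+o(\gamma)$. We shall prove
$$p^{-1}\mathbb E\operatorname{tr}\Delta^2=2\alpha^2\gamma^2+o(\gamma^2). \tag{24}$$

This suffices. Since $\Phi^2-\Phi_0^2=2\alpha\Delta+\Delta^2$, the left side of (24) is the average shift of the diagonal entries of $\Psi_2$, minus $2\alpha$ times that of $\Psi_1$. The corresponding variances $\sigma_n^2$ are $4\alpha^2s$ and $s$. By (4), nominal coverage makes both averages $o(n^{-1/2})$. This contradicts (24), because $\liminf\sqrt n\gamma^2>0$.

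To prove (24), write $\operatorname{tr}\Delta^2=\operatorname{tr}\hat\Delta^2+\operatorname{tr}(\hat\Delta\eta)+\operatorname{tr}(\Delta\eta)$. Note that $\gamma=o(p\gamma^2)$.

**Step 1: the terms containing $\eta$.** The integration by parts leading to (16) gives
$$\mathbb E\operatorname{tr}(\hat\Delta\eta)=\mathbb E\operatorname{tr}(\hat\Delta f),\qquad \mathbb E\operatorname{tr}(\Delta\eta)=\mathbb E\operatorname{tr}(\Delta f)+\mathbb E\|QR\|_F^2.$$
The last term is $O(\gamma)$.

The contribution $\gamma\hat\Gamma^{-1}e(\theta)\Sigma$ to $f$ is a deterministic $o(\gamma)$ matrix plus a remainder of $L^2$ norm $o(\gamma^{3/2})$. It therefore changes each expected trace by $o(p\gamma^2)$. By (14) and Lemma A.3(c), $m_k(\Phi)-m_k^0$ has $L^2$ norm $O_k(p\gamma)$, which contributes $O(p\gamma^{5/2})$. We may thus replace $f$ by the series
$$\gamma\hat\Gamma^{-1}\sum_k\alpha^kH_k(\theta).$$
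Up to the factor $n/\nu$, this series has constant term $\alpha\gamma I$ and linear part
$$\gamma\{-\alpha sD+(\alpha^2/s)\Delta_1'+\alpha\Sigma_1\},$$
where the subscript 1 denotes linear parts.

Up to $o(\gamma)$, Lemma A.1(b) gives
$$\mathbb E^\circ\hat\Delta_1D=\mathbb E^\circ\Delta_1D=(\alpha\gamma/s)I,\qquad \mathbb E^\circ\hat\Delta_1\Delta_1'=s\gamma I,\qquad \mathbb E^\circ\Delta_1\Delta_1'=2s\gamma I,$$
and $\mathbb E^\circ\hat\Delta_1\Sigma_1=\mathbb E^\circ\Delta_1\Sigma_1=O$. By Lemma A.4,
$$\begin{aligned}p^{-1}\mathbb E\operatorname{tr}(\hat\Delta\eta)&=(-1-1+1)\alpha^2\gamma^2+o(\gamma^2),\\ p^{-1}\mathbb E\operatorname{tr}(\Delta\eta)&=(0-1+2)\alpha^2\gamma^2+o(\gamma^2).\end{aligned}$$
These two terms cancel.

**Step 2: the least squares term.** We have $\operatorname{tr}\hat\Delta^2=\sum_{t,i}(\varepsilon_t'e_i)\,e_i'\hat\Delta M^{-1}r_t$. With $\hat\varepsilon_t=\varepsilon_t-\hat\Delta'r_t$,
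$$\partial_{t,e_i}\hat\Delta=M^{-1}\Big\{r_te_i'+\sum_{k\le n-t}\alpha^{k-1}(e_i\hat\varepsilon_{t+k}'-r_{t+k}e_i'\hat\Delta)\Big\}.$$
Integrate by parts, using this formula and (17). Terms with a single trace are $O(\gamma)$, and we are left with
$$\mathbb E\operatorname{tr}\hat\Delta^2=\sum_k\alpha^{k-1}\mathbb E\big[\ell_k^*\operatorname{tr}M^{-1}-\ell_k\operatorname{tr}(\hat\Delta M^{-1})\big]+O(\gamma), \tag{25}$$
where $\ell_k^*=\sum_{t\le n-k}\hat\varepsilon_{t+k}'M^{-1}r_t$.

Both $n\operatorname{tr}M^{-1}$ and $\ell_k$ have variance $O(\gamma)$, and $\ell_k^*$ has $L^2$ norm $O(p)$. The expectations in (25) therefore factor up to $O(\gamma)$.

Up to $O(k\gamma)$ in $L^1$,
$$\ell_k^*=\operatorname{tr}(\hat\Gamma^{-1}D_k)-\alpha^k\operatorname{tr}\hat\Delta-\sum_{i<k}\alpha^i\operatorname{tr}(\hat\Delta\hat\Gamma^{-1}D_{k-1-i}').$$
By (22), with $c_{0,l-1}=ps\alpha^{l-1}$, the first term has leading mean $-p\gamma\alpha^{k+1}$. The second term cancels it. In the third, the leading sum of Lemma A.1(b) vanishes, because $\mathbb E[r_0\varepsilon_{l+j}']\,\mathbb E[\varepsilon_0'r_l]=O$ for all $l$ and all $j\ge0$. Hence $\mathbb E\ell_k^*=k\cdot o(p\gamma)$, uniformly in $k$. The first product in (25) therefore contributes $o(p\gamma^2)$.

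Finally, $\mathbb E\ell_k=p\alpha^k+O(kp\gamma)$ by (23), and
$$\mathbb E[\hat\Delta\hat\Gamma^{-1}]=s\,\mathbb E\hat\Delta-s^2\,\mathbb E^\circ\hat\Delta_1D+o(\gamma)=-2s\alpha\gamma I+o(\gamma).$$
Substitution in (25) gives
$$\mathbb E\operatorname{tr}\hat\Delta^2=2s\alpha p\gamma^2\sum_{k\ge1}\alpha^{2k-1}+o(p\gamma^2)=2\alpha^2p\gamma^2+o(p\gamma^2).$$
This proves (24). ∎
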